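\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\I}{\mathbf{I}}

\begin{document}
\title{The Strongest Byzantine Attack on Federated Learning Over the Air: Spectral Independence and Exact Error Floors}
\author{Claude}
\date{Autonomous unpublished manuscript}
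\maketitle

\begin{abstract}
In federated learning over the air (FLOA), the server receives only the sum of the signals of $M$ normal workers and $N$ Byzantine attackers. This paper determines what can be learned when omniscient attackers are limited only in average power, and the protocol may use any encoding and any number of rounds. For every finite learning problem, we solve the game in which an attacker may spend as much power as an average normal worker. The strongest attack discloses a statistic that leaves the data spectrally independent with constant $N^2/M$, and erases everything else. Under fixed total power budgets and for $\sqrt M\le N<M$, we obtain closed forms. The minimax squared gradient norm for smooth non-convex losses with heterogeneity $G^2$ is exactly $G^2N^2/(M^2-N^2)$. For mean estimation from i.i.d. data, the attack multiplies the minimax risk by exactly $(1+N\sqrt{(M-1)/(M^2-N^2)})^2$. Finally, under hard battery constraints and Rayleigh fading, the same constant marks a sharp threshold in high dimension, across which the best success probability jumps from zero to one. In that limit, a server that sees the individual uploads can have vanishing error.
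\end{abstract}

\section{Introduction}
Federated learning (FL) trains a model at a parameter server (PS) from data that stay on edge devices, called workers. On a wireless uplink, the workers can transmit simultaneously and let the channel add their updates. The resulting scheme, FL over the air (FLOA), uses a bandwidth that does not grow with the number of workers \cite{zhu,amiri}.

Superposition also removes the usual defense against Byzantine workers, which is to compare the individual updates and screen out the suspicious ones \cite{krum,yin}. Fan, Wang, Huo and Tian \cite{bev} observed that the channel offers a different protection, because an attacker has limited transmit power. They proposed best effort voting (BEV), in which all normal workers transmit at full power. From a one-step descent bound for their receiver, they identified sign reversal as the strongest attack, and they showed that BEV withstands it when the devices are identical and the attackers are a minority. They left non-i.i.d. data open. Other defenses use over-the-air geometric medians \cite{huang}, grouping \cite{sifaou}, one-bit voting \cite{onebit}, adaptive clustering \cite{yao} and two-stage detection \cite{ma}. These works analyze particular transceivers. Lower bounds are known for a PS that sees the individual updates \cite{karimireddy,allouah} and for SGD with an abstract robust aggregator \cite{ruan}, but they do not account for transmit power.

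The closest information-theoretic work is that of Akyol, Rose and Ba\c{s}ar \cite{akyol}, which builds on \cite{basar,gastpar}. They solve a jamming game for a Gaussian sensor network using maximal correlation, and find opposite-sign linear transmission to be optimal when the sensors share no secret. Their network has no feedback, and their adversaries see only their own observations. In FL, the PS can query the same data adaptively for as long as it wishes, and Byzantine attackers may know those data.

This paper addresses the question behind \cite{bev}: what are the strongest attack and the best defense when neither is fixed in advance? To our knowledge, no exact answer was known for interactive protocols. We make three contributions.
\begin{itemize}
\item We solve the game between equally powered devices for every finite learning problem (Theorem~\ref{thm:value}). The attackers can freeze the knowledge of the PS at any posterior that is spectrally independent with constant $N^2/M$. The value of the game is the largest Bayes risk that can be reached with such posteriors.
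\item We compute the exact minimax error under fixed power budgets for non-convex learning from non-i.i.d. data (Theorem~\ref{thm:het}) and for mean estimation from i.i.d. data (Theorem~\ref{thm:iid}). The formulas hold for finite $M$ and $N$ and in every dimension. Uncoded gradient transmission attains them, and no coding, scheduling or additional bandwidth improves on it.
\item We construct a causal attack that obeys a hard battery constraint under Rayleigh fading and leaks only logarithmically many bits during the whole run (Theorem~\ref{thm:leak}). It yields a sharp threshold with a strong converse (Theorem~\ref{thm:sharp}), and an unbounded gap between FLOA and screening.
\end{itemize}

Several tools are borrowed. Theorem~\ref{thm:value} follows the pattern of the Aumann--Maschler theorem for repeated games with incomplete information \cite{aumann}, and uses Blackwell's approachability strategy \cite{blackwell}. Answering every query by its average is the classical adversary for statistical queries \cite{blum}. Theorem~\ref{thm:leak} uses the convex-envelope description of maximal correlation in \cite{agkn}, and is related in spirit to the measure decompositions of \cite{eldan}.

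Section~\ref{sec:model} describes the model. Section~\ref{sec:results} states the results, Section~\ref{sec:num} evaluates them numerically, and Section~\ref{sec:conc} concludes. All proofs are in the appendices.

\section{System Model}\label{sec:model}
\subsection{Federated Learning Model}
There are one PS and $U=M+N$ workers. A \emph{learning problem} consists of a random state $\omega$ with law $p$ on a standard Borel space, and a loss $\ell(\omega,\w)\ge0$ for each decision $\w$. The state determines the set $\cM$ of the $M$ normal workers and their local datasets $X_i$, $i\in\cM$. It may contain other variables, such as a population parameter. The PS outputs $\hat\w$ and incurs the risk
\begin{equation}
\cR=\E\,\ell(\omega,\hat\w).
\end{equation}
A problem is \emph{finite} if it has finitely many states and decisions.

\subsection{Analog Aggregation Transmission Model}
A \emph{protocol} runs for $T$ rounds. In round $t$, the PS broadcasts an arbitrary message without error, based on its past observations and its random coins. Normal worker $i$ then sends $\x_{i,t}\in\mathbb R^D$, an arbitrary measurable function of $X_i$, its own coins, and the broadcasts and channel gains so far. With phase compensation as in \cite{bev}, the PS receives
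\begin{equation}
\y_t=\sum_{i\in\cM}|h_{i,t}|\,\x_{i,t}+\ba_t+\z_t,\qquad
\ba_t=\sum_{n\notin\cM}|h_{n,t}|\,\x_{n,t},
\end{equation}
where $\z_t\sim\mathcal N(0,z^2\I)$ is independent noise. Scheduling, grouping, digital coding and local training are all special cases. We consider \emph{static channels}, where $|h_{i,t}|=1$, and \emph{Rayleigh channels}, where the $h_{i,t}\sim\mathcal{CN}(0,1)$ are independent and become known to everyone at the start of round $t$.

The attackers collude and are omniscient but causal. When they choose $\ba_t$, they know the protocol, the state, all past events, and the coins and normal transmissions of round $t$. They do not know $\z_t$ or any later randomness. In particular, the normal workers have no secret keys.

\subsection{Power Constraints}
Define the total normal power and the received attack power by
\begin{equation}
\cP=\frac1T\sum_{t=1}^T\E\sum_{i\in\cM}\|\x_{i,t}\|^2,\qquad
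\cJ=\frac1T\sum_{t=1}^T\E\|\ba_t\|^2 .
\end{equation}
On static channels, the cheapest way to produce $\ba_t$ is for each attacker to send $\ba_t/N$. The power per attacker is then $\cJ/N^2$. We use three ways of saying that the devices are equally strong. The first two concern static channels.

\subsubsection{Equal Spending}
An attack is \emph{fair} against a protocol if $\cJ/N^2\le\cP/M$, that is, if $\cJ\le\gamma\cP$ with
\begin{equation}
\gamma=N^2/M.
\end{equation}

\subsubsection{Average Budgets}
Fix $P>0$ and a class of problems. A protocol is \emph{safe} if $\cP\le MP$ for every problem in the class and every attack with $\cJ\le N^2P$. The minimax risk $\cR^*$ is the infimum, over safe protocols of any length, of the largest risk over these problems and attacks. The normal workers pool their budget here, so lower bounds on $\cR^*$ also hold under individual budgets.

\subsubsection{Batteries}
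Each normal worker obeys $\sum_t\|\x_{i,t}\|^2\le TP$ for every dataset and every history. The attackers always obey $\sum_{n\notin\cM}\sum_t\|\x_{n,t}\|^2\le NTP$. On static channels, this is equivalent to giving each attacker its own battery $TP$.

\section{The Minimax Analysis}\label{sec:results}
\subsection{Erasable Distributions}
A \emph{query} is a tuple $\phi=(\phi_1,\dots,\phi_U)$ of real functions of the local datasets. Its superposition and its energy are
\begin{equation}
s_\phi(\omega)=\sum_{i\in\cM}\phi_i(X_i),\qquad e_\phi(\omega)=\sum_{i\in\cM}\phi_i(X_i)^2 .
\end{equation}

\begin{definition}
A law $\pi$ of the state is \emph{$\gamma$-erasable} if
\begin{equation}\label{eq:erasable}
\Var_\pi(s_\phi)\le\gamma\,\E_\pi e_\phi
\end{equation}
for every query of finite expected energy.
\end{definition}

If $\cM$ is fixed, then centering turns \eqref{eq:erasable} into $\Var(\sum_i\phi_i(X_i))\le\gamma\sum_i\Var\phi_i(X_i)$. This is the variance form of \emph{spectral independence}, a notion from the study of Markov chain mixing \cite{alo}. We require it only of $\pi$, and not of its conditional laws.

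A \emph{disclosure} is a random variable $W$ that the attackers generate from $\omega$ and their own coins. Let $\pi_W$ be the conditional law of $\omega$ given $W$, and let $R_0(\pi)=\inf_{\w}\E_\pi\ell(\omega,\w)$. Define
\begin{equation}\label{eq:V}
V_p(\gamma)=\sup\big\{\E R_0(\pi_W):\ \pi_W\text{ is $\gamma$-erasable almost surely}\big\}.
\end{equation}
The choice $W=\omega$ is always feasible.

\subsection{The Strongest Byzantine Attack}
Given the coins and the broadcasts, the signal of worker $i$ in round $t$ is a function $\phi_{i,t}(X_i)$ of its data. The \emph{erasing attack} draws a disclosure $W$ once, and then sends
\begin{equation}\label{eq:attack}
\ba_t=\E_{\pi_W}\Big[\sum_{i\in\cM}\phi_{i,t}(X_i)\Big]-\sum_{i\in\cM}\x_{i,t}.
\end{equation}
The expectation is taken with the functions $\phi_{i,t}$ held fixed, and is replaced by zero if it does not exist.

\begin{theorem}\label{thm:value}
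Consider static channels and any $\gamma>0$.
\begin{enumerate}
\item[(a)] If $W$ is feasible in \eqref{eq:V}, then against every protocol the erasing attack gives $\cJ\le\gamma\cP$ and $\cR\ge\E R_0(\pi_W)$.
\item[(b)] For every finite problem and all $\varepsilon,\lambda>0$, there is one protocol that satisfies, against every attack,
\begin{equation}\label{eq:main}
\cR\le V_p(\gamma)+\varepsilon+\lambda(\cJ-\gamma\cP).
\end{equation}
\end{enumerate}
Consequently, every finite problem satisfies
\begin{equation}
\inf_{\text{protocols}}\ \sup_{\text{fair attacks}}\cR=V_p(N^2/M).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:value}.
\end{proof}

\begin{remark}
Suppose that $\cM$ is fixed. If $\gamma<1$, erasability forces the data to be deterministic, so the PS does as well as if it held all the data. If $\gamma=1$, erasability is pairwise independence. If $\gamma\ge M$, that is, $N\ge M$, every law is erasable and nothing can be learned. For two workers and $1\le\gamma<2$, \eqref{eq:erasable} bounds the maximal correlation by $\gamma-1$. Yu, Li and Chen \cite{yu} used this constraint to interpolate between the common informations of Wyner and of G\'acs and K\"orner.
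\end{remark}

\begin{remark}
Unequal static gains need no change in the proof: one puts $|h_i|\phi_i$ in place of $\phi_i$ in $s_\phi$. The protocol in (b) keeps one score per state, so it is not efficient in general.
\end{remark}

The same quantity controls the risk under average budgets.

\begin{corollary}\label{cor:budget}
Let $\gamma=N^2/M$. Against a safe protocol, every erasing attack with a feasible $W$ has $\cJ\le N^2P$. Hence $\cR^*\ge V_p(\gamma)$ for every problem in the class. For a single finite problem,
\begin{equation}
V_p(\gamma)\le\cR^*\le\inf_{\gamma'>\gamma}\frac{V_p(\gamma')}{1-\gamma/\gamma'} .
\end{equation}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

Some problems are erasable without any disclosure. Let $\Theta$ be uniform over $d\ge2$ hypotheses, let $\cM$ be fixed, and let the $X_i$ be i.i.d. given $\Theta$. Call the problem \emph{symmetric} if every permutation of the $d$ conditional laws is induced by a bijection of the data space. Put
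\begin{equation}\label{eq:chi}
\chi=\frac{N^2-M}{M^2-M},\qquad\text{so that}\qquad 1+(M-1)\chi=\frac{N^2}{M}.
\end{equation}

\begin{corollary}\label{cor:select}
In a symmetric problem, suppose that one worker alone can identify $\Theta$ with probability at most $\chi$. Then an attack with $\cJ\le N^2P$ holds the success probability of every safe protocol to $1/d$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\begin{remark}
Let $X_i$ be a standard Gaussian vector in $\mathbb R^d$ whose $\Theta$-th coordinate is shifted by $\sqrt{\log d}$. One worker finds $\Theta$ with probability $o(1)$ as $d\to\infty$. Thus, for large $M$ and $d$, any fixed fraction of attackers reduces FLOA to blind guessing. The coordinate-wise median of individual uploads finds $\Theta$ when $M\gg\log d$ and $N/M$ is bounded away from one.
\end{remark}

\subsection{The Error Floor with Non-I.I.D. Data}
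Let normal worker $i$ hold a differentiable loss $F_i$ on $\mathbb R^D$. Put $F=\frac1M\sum_{i\in\cM}F_i$ and $\ell=\|\nabla F(\w)\|^2$. We consider the class of all problems that satisfy the following assumptions, with known constants $L,\Delta,G>0$.

\textbf{Assumption 1:} $\nabla F$ is $L$-Lipschitz, and $\E[F(0)-\inf F]\le\Delta$.

\textbf{Assumption 2:} $\E\sup_{\w}\frac1M\sum_{i\in\cM}\|\nabla F_i(\w)-\nabla F(\w)\|^2\le G^2$.

The \emph{fixed-gain protocol} starts at $\w_1=0$, uses
\begin{equation}\label{eq:protocol}
\x_{i,t}=k\nabla F_i(\w_t),\qquad \w_{t+1}=\w_t-\frac{\alpha}{kM}\,\y_t,
\end{equation}
and outputs one of $\w_1,\dots,\w_T$ uniformly at random.

\begin{theorem}\label{thm:het}
Let $\sqrt M\le N<M$ and $2L\Delta\ge G^2N^2/(M^2-N^2)$. Under Assumptions 1 and 2,
\begin{equation}\label{eq:het}
\cR^*=\frac{N^2}{M^2-N^2}\,G^2 .
\end{equation}
The fixed-gain protocol attains this value up to $O(1/\sqrt T)$. The lower bound holds for every $T$, even for quadratic losses and a PS that knows $\cM$.
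\end{theorem}
\begin{proof}
See Appendix~\ref{app:het}.
\end{proof}

\begin{remark}
The condition on $\Delta$ only excludes classes in which the starting point is already better than \eqref{eq:het}. The theorem confirms the threshold $N<M$ of \cite{bev} against arbitrary attacks, including attacks that concentrate their energy in a few rounds. Unlike BEV, \eqref{eq:protocol} does not standardize the signals in each round. When the attackers push the model away, the gradients grow and the normal workers answer with more power.
\end{remark}

\begin{remark}
For attackers without a power constraint, a PS that sees the individual gradients has a worst-case floor of order $G^2N/(M-N)$ \cite{allouah}, which can exceed \eqref{eq:het}. The two results are consistent. With a pooled budget, a group of outlying normal workers may use more power than the attackers can imitate.
\end{remark}

\subsection{The Error Floor with I.I.D. Data}
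As in \cite{bev}, let each normal worker store $K$ i.i.d. samples from a common population. Take the sample loss $\frac12\|\w-\x\|^2$. If the population has mean $\mu$, the squared norm of the population gradient is $\ell=\|\w-\mu\|^2$. Let $\cR^*(\tau)$ be the minimax risk when the population is part of the state, has total variance at most $\delta^2$, and satisfies $\E\|\mu\|^2\le\tau^2$. Without attackers, the limit of this risk as $\tau\to\infty$ is $\delta^2/(KM)$.

\begin{theorem}\label{thm:iid}
For $\sqrt M\le N<M$ and every $D$,
\begin{equation}\label{eq:iid}
\sup_\tau\cR^*(\tau)=\lim_{\tau\to\infty}\cR^*(\tau)=\kappa^2\,\frac{\delta^2}{KM},\qquad
\kappa=1+N\sqrt{\frac{M-1}{M^2-N^2}} .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:iid}.
\end{proof}

\begin{remark}
The optimal attack is explicit. For Gaussian data with overall sample mean $\bar X$, and as $\tau\to\infty$, it discloses $W=\mu+\kappa(\bar X-\mu)$. It thus magnifies the sampling error of the normal workers by $\kappa$ and erases every signal that could correct it.
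\end{remark}

\subsection{The Sharp Threshold with Batteries and Fading}
The erasing attack meets its budget only in expectation. To meet a hard budget with high probability, the attackers must keep disclosing information during the run. The next theorem shows that very little is needed.

Let $\cM$ be fixed, let $\Theta$ have law $p$ on a finite set, and let the $X_i$ be i.i.d. given $\Theta$ with kernel $\Q$. Write $\nu\Q$ for the law of one dataset when $\Theta\sim\nu$.

\begin{theorem}\label{thm:leak}
For $0<\rho<1$, $0<\beta<\rho^2$ and $\varepsilon>0$, there are $C,c,M_0>0$, depending only on these three numbers, with the following property. Suppose that
\begin{equation}\label{eq:sdpi}
\KL(\nu\Q\,\|\,p\Q)\le\beta\,\KL(\nu\,\|\,p)\quad\text{for all }\nu,
\end{equation}
and that $M\ge M_0$, $N\ge\rho M$ and $\log T\le cM$. In the battery model, on static or Rayleigh channels, every protocol admits an attack under which the entire view of the PS equals, with probability at least $1-\varepsilon$, a random variable $Y$ with
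\begin{equation}
I(\Theta;Y)\le C\log(2DT).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:leak}.
\end{proof}

\begin{theorem}\label{thm:sharp}
Consider the battery model on static or Rayleigh channels. Let each normal worker hold $K$ samples from $\mathcal N(\mu,\delta^2\I/D)$, where $\|\mu\|\le\tau$. Let $M,D\to\infty$, $N/M\to\rho\in(0,1)$ and $\log T=o(\min\{M,D\})$, with $K,\delta,\tau,P,z$ fixed. Suppose that $\tau>r^*$, where
\begin{equation}
r^*=\frac{\delta}{\sqrt K}\,\frac{\rho}{\sqrt{1-\rho^2}} .
\end{equation}
\begin{enumerate}
\item[(a)] If $r>r^*$ and $T/(\log M+D/M^2)\to\infty$, some protocol achieves $\Pr(\|\hat\w-\mu\|\le r)\to1$, uniformly over $\mu$, $\cM$ and all attacks.
\item[(b)] If $r<r^*$, then for every sequence of protocols there are means $\mu$ and attacks for which $\Pr(\|\hat\w-\mu\|\le r)\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
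\end{proof}

\begin{remark}
The value $(r^*)^2$ is the limit of \eqref{eq:iid}. Thus individual batteries for the normal workers and fading leave the constant unchanged. If the PS instead sees each local sample mean, and $\rho$ is below an absolute constant, the Tukey median has squared error $O\big(\frac{\delta^2}{K}(\frac1M+\frac{\rho^2}{D})\big)$ with high probability \cite{dk}. This tends to zero. No over-the-air protocol can therefore match screening in a subexponential number of rounds.
\end{remark}

\section{Numerical Results}\label{sec:num}
Table~\ref{tab} evaluates \eqref{eq:iid} for $M=1000$. The entries come from the formula and involve no simulation. The number $M/\kappa^2$ is the size of an attack-free network with the same minimax risk. With $100$ attackers, the best protocol gets the statistical value of about $57$ workers. With $700$ attackers, who are still a minority, the PS does slightly worse than one worker on its own.

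\begin{table}[ht]
\centering
\caption{Minimax risk inflation for $M=1000$ normal workers}\label{tab}
\begin{tabular}{lccccc}
\toprule
Attackers $N$ & 32 & 100 & 250 & 500 & 700\\
\midrule
Risk inflation $\kappa^2$ & 4.05 & 17.4 & 83.9 & 370 & 1023\\
Effective workers $M/\kappa^2$ & 247 & 57.3 & 11.9 & 2.70 & 0.98\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}
Against omniscient attackers with limited average power, FLOA is governed by spectral independence with constant $N^2/M$. This criterion gives the value of the equal-spending game for every finite problem, and exact error floors for gradient-based learning. A normal majority keeps these floors finite, but it does not restore the accuracy of screening. Three questions remain open: the exact floors for $N<\sqrt M$, where our closed forms are only upper bounds; the exact value of a general problem under fixed budgets; and the value of the game when the attackers cannot observe the normal transmissions.

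\appendices
\section{Proof of Theorem~\ref{thm:value}}\label{app:value}
\emph{Part (a).} Let $\mathcal F_t$ be generated by $W$, the coins of the protocol up to round $t$, and $\z_1,\dots,\z_{t-1}$. Under \eqref{eq:attack},
\[
\y_t=\E_{\pi_W}\Big[\sum_{i\in\cM}\phi_{i,t}(X_i)\Big]+\z_t .
\]
By induction, $\y_1,\dots,\y_{t-1}$ and the functions $\phi_{i,t}$ are $\mathcal F_t$-measurable. The coins and the noise are independent of $(\omega,W)$, so the law of $\omega$ given $\mathcal F_t$ is $\pi_W$. Applying \eqref{eq:erasable} to each coordinate gives
\begin{equation}\label{eq:round}
\E\|\ba_t\|^2\le\gamma\,\E\sum_{i\in\cM}\|\x_{i,t}\|^2\quad\text{for every }t.
\end{equation}
Hence $\cJ\le\gamma\cP$. The output is independent of $\omega$ given $W$, so $\cR\ge\E R_0(\pi_W)$.

\emph{Part (b).} Let $\Omega$ be the support of $p$. The number $V_\pi(\gamma)$ is the supremum of the average of $R_0$ over all ways of writing $\pi$ as a mixture of erasable laws. It is therefore bounded and concave in $\pi$. Since $p$ is in the relative interior of the simplex on $\Omega$, there is a supporting function $v:\Omega\to\mathbb R$ with
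\[
\E_pv=V_p(\gamma),\qquad \E_\pi v\ge V_\pi(\gamma)\ge R_0(\pi)\quad\text{for every erasable }\pi .
\]
We claim that every law $\pi$ on $\Omega$ has a pair $(\phi,\w)$ with
\begin{equation}\label{eq:cover}
\E_\pi[\ell(\cdot,\w)-v+\gamma e_\phi]-\Var_\pi(s_\phi)<\varepsilon/3 .
\end{equation}
If $\pi$ is erasable, take $\phi=0$ and a Bayes decision. Otherwise, take any $\w$ and a large multiple of a query that violates \eqref{eq:erasable}. For a fixed pair, \eqref{eq:cover} defines an open set of laws. By compactness, a finite list of pairs serves all $\pi$. Let $B$ bound $|s_\phi|$ on this list.

The protocol has $m$ stages of $b$ rounds. The PS keeps a score vector $S_j\in\mathbb R^\Omega$, with $S_0=0$. In stage $j$, it takes $\pi_j$ proportional to the positive part $S_{j-1}^+$, or arbitrary if this part is zero. It picks a listed pair $(\phi^j,\w_j)$ that serves $\pi_j$. In each round of the stage, worker $i$ sends $\phi^j_i(X_i)/\sqrt\lambda$ in the first coordinate and zero in the others. The PS averages the first coordinates of its $b$ observations, multiplies by $\sqrt\lambda$, and clips to $[-B,B]$ to get $\hat s_j$. It sets $S_j=S_{j-1}+u_j$, where
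\[
u_j(\omega')=\ell(\omega',\w_j)-v(\omega')+\gamma e_{\phi^j}(\omega')-\big(\hat s_j-s_{\phi^j}(\omega')\big)^2-\varepsilon/3,\qquad\omega'\in\Omega .
\]
The output is a uniformly random $\w_j$.

Whatever $\hat s_j$ is, $\E_{\pi_j}(\hat s_j-s_{\phi^j})^2\ge\Var_{\pi_j}(s_{\phi^j})$. Thus \eqref{eq:cover} gives $\langle S_{j-1}^+,u_j\rangle\le0$. Also $\|u_j\|\le C$ for a constant $C$ independent of $m$ and $b$. Therefore
\[
\|S_j^+\|^2\le\|S_{j-1}^++u_j\|^2\le\|S_{j-1}^+\|^2+C^2 ,
\]
and $\frac1m\sum_ju_j(\omega)\le C/\sqrt m$ on every sample path.

Let $\bar a_j$ and $\bar z_j$ be the stage averages of the first coordinates of the attack and the noise. At the true state, the error $\zeta=|\hat s_j-s_{\phi^j}(\omega)|$ satisfies $\zeta\le2B$ and $\zeta\le\sqrt\lambda(|\bar a_j|+|\bar z_j|)$. It follows that
\[
\zeta^2\le\lambda\bar a_j^2+2\zeta\sqrt\lambda\,|\bar z_j|\le\lambda\bar a_j^2+4B\sqrt\lambda\,|\bar z_j| .
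\]
Moreover, $\frac1m\sum_j\E\bar a_j^2\le\cJ$ and $\frac1m\sum_j\E e_{\phi^j}(\omega)=\lambda\cP$. Taking expectations yields
\[
\cR\le V_p(\gamma)+\frac\varepsilon3+\frac C{\sqrt m}+\frac{4Bz\sqrt\lambda}{\sqrt b}+\lambda(\cJ-\gamma\cP).
\]
Large $m$ and $b$ give \eqref{eq:main}. The last claim of the theorem follows from (a) and (b).

\section{Proofs of Corollaries~\ref{cor:budget} and~\ref{cor:select}}\label{app:cor}
\emph{Corollary~\ref{cor:budget}.} Let $A_t$ be the attack that erases rounds $1,\dots,t$ and is silent afterwards. Clearly $A_0$ is within budget. If $A_{t-1}$ is within budget, safety bounds the expected normal energy under it by $TMP$. The normal signals in rounds $1,\dots,t$ are the same under $A_{t-1}$ and $A_t$. By \eqref{eq:round}, $A_t$ has $\cJ\le\gamma MP=N^2P$. Induction up to $t=T$ and Theorem~\ref{thm:value}(a) give the lower bound.

For the upper bound, put $v'=V_p(\gamma')+\varepsilon$. Apply \eqref{eq:main} with $\gamma'$ and $\lambda=v'/((\gamma'-\gamma)MP)$. Every attack with $\cJ\le\gamma MP$ then satisfies
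\[
\cR+\lambda\gamma'\cP\le v'+\lambda\gamma MP=\lambda\gamma'MP .
\]
Both terms on the left are nonnegative. So the protocol is safe, and $\cR\le v'\gamma'/(\gamma'-\gamma)$. Let $\varepsilon\to0$.

\emph{Corollary~\ref{cor:select}.} We use a standard duality for a pair $(\Theta,X)$. If $\E\big(\E[f(\Theta)|X]\big)^2\le q\,\E f^2$ for all mean-zero $f$, then
\begin{equation}\label{eq:dual}
\Var\E[\phi(X)|\Theta]\le q\Var\phi(X)\quad\text{for all square-integrable }\phi .
\end{equation}
Indeed, $f=\E[\phi|\Theta]-\E\phi$ satisfies $\E f^2=\operatorname{Cov}(\E[f|X],\phi)\le(q\,\E f^2\Var\phi)^{1/2}$.

The operator $f\mapsto\E[\E[f(\Theta)|X]\,|\,\Theta]$ has the matrix $B_{jl}=\E[\Pr(\Theta=l|X)\,|\,\Theta=j]$. By symmetry, it acts on mean-zero functions as the scalar $B_{11}-B_{12}\le B_{11}$. The number $B_{11}$ is the success probability of guessing $\Theta$ by a draw from the posterior, so it is at most $\chi$. Hence \eqref{eq:dual} holds with $q=\chi$. Put $v_i=\Var\phi_i(X_i)$ and $m_i=\Var\E[\phi_i(X_i)|\Theta]\le\chi v_i$. Conditional independence and \eqref{eq:chi} give
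\[
\Var(s_\phi)\le M\sum_im_i+\sum_i(v_i-m_i)\le\frac{N^2}M\sum_iv_i .
\]
The prior is therefore erasable. The erasing attack with constant $W$ is within budget by Corollary~\ref{cor:budget}, and it makes the output independent of $\Theta$.

\section{Proof of Theorem~\ref{thm:het}}\label{app:het}
\emph{Upper bound.} This part needs only $N<M$. Put $\rho=N/M$, $\alpha=1/(L\sqrt T)$, $\mathbf g_t=\nabla F(\w_t)$ and $\mathbf b_t=\ba_t/(kM)$. Condition on everything that precedes $\z_t$. Smoothness and $\alpha L\le1$ give
\begin{align*}
\E_{\z_t}F(\w_{t+1})-F(\w_t)
&\le-\alpha\langle\mathbf g_t,\mathbf g_t+\mathbf b_t\rangle+\frac\alpha2\|\mathbf g_t+\mathbf b_t\|^2+\frac{L\alpha^2Dz^2}{2k^2M^2}\\
&=-\frac\alpha2\|\mathbf g_t\|^2+\frac\alpha2\|\mathbf b_t\|^2+\frac{L\alpha^2Dz^2}{2k^2M^2}.
\end{align*}
Summing over $t$ and using $\cJ\le N^2P$, we get
\begin{equation}\label{eq:ub}
\cR\le\frac{\rho^2P}{k^2}+\eta_T,\qquad \eta_T=\frac1{\sqrt T}\Big(2L\Delta+\frac{Dz^2}{k^2M^2}\Big).
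\end{equation}
The vectors $\nabla F_i-\nabla F$ sum to zero, so Assumption 2 gives
\[
\cP\le k^2M(G^2+\cR)\le M\big(k^2(G^2+\eta_T)+\rho^2P\big).
\]
The protocol is therefore safe when $k^2(G^2+\eta_T)\le(1-\rho^2)P$. For large $T$, this permits $k^2=(1-\rho^2)P/G^2-O(1/\sqrt T)$. Then \eqref{eq:ub} reads $\cR\le G^2\rho^2/(1-\rho^2)+O(1/\sqrt T)$.

\emph{Lower bound.} The following lemma is an instance of the Hermite expansion bound for nonlinear correlations of Gaussian variables \cite{guo}.

\begin{lemma}\label{lem:gauss}
Let $\sqrt M\le N<M$ and let $\cM$ be fixed. Let $X_1,\dots,X_M\in\mathbb R^D$ be jointly Gaussian, with any means and with covariance
\begin{equation}\label{eq:cov}
\Big(\sigma^2\big(\I_M-\tfrac1M\mathbf 1\mathbf 1^{T}\big)+\epsilon^2\,\mathbf 1\mathbf 1^{T}\Big)\otimes\frac{\I_D}D,
\qquad \epsilon^2=\sigma^2\Big(1-\frac1M\Big)\frac{N^2}{M^2-N^2}.
\end{equation}
Then their law is $(N^2/M)$-erasable.
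\end{lemma}
\begin{proof}
Corresponding coordinates of two different workers have correlation
\[
\frac{\epsilon^2-\sigma^2/M}{\epsilon^2+\sigma^2(1-1/M)}=\chi\in[0,1).
\]
Standardize each $X_i$ and expand $\phi_i=\sum_{\mathbf k}c_{i,\mathbf k}H_{\mathbf k}$ in orthonormal Hermite polynomials. For $i\ne j$, we have $\E H_{\mathbf k}(X_i)H_{\mathbf l}(X_j)=\chi^{|\mathbf k|}1\{\mathbf k=\mathbf l\}$. Hence
\[
\Var(s_\phi)=\sum_{\mathbf k\ne0}\Big[(1-\chi^{|\mathbf k|})\sum_ic_{i,\mathbf k}^2+\chi^{|\mathbf k|}\Big(\sum_ic_{i,\mathbf k}\Big)^2\Big]
\le\big(1+(M-1)\chi\big)\sum_i\Var\phi_i ,
\]
and \eqref{eq:chi} finishes the proof.
\end{proof}

Take centered $X_i$ as in the lemma, with $\sigma^2(1-1/M)=G^2$, and let $F_i(\w)=\|L\w-X_i\|^2/(2L)$. Let $\bar X$ be the average of the $X_i$. Then
\[
\nabla F(\w)=L\w-\bar X,\qquad \E\|\bar X\|^2=\epsilon^2,\qquad \E\frac1M\sum_i\|X_i-\bar X\|^2=G^2 .
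\]
Also $\E[F(0)-\inf F]=\epsilon^2/(2L)\le\Delta$, so both assumptions hold. The prior is erasable. By Corollary~\ref{cor:budget}, $\cR^*\ge R_0(p)=\epsilon^2$, which equals \eqref{eq:het}.

\section{Proof of Theorem~\ref{thm:iid}}\label{app:iid}
Here $X_i$ denotes the sample mean of worker $i$. Put $\sigma^2=\delta^2/K$ and $s^2=\sigma^2/M$, and let $\epsilon$ be as in \eqref{eq:cov}. Then $\kappa=1+\epsilon/s$, and the claimed risk is $(\epsilon+s)^2$.

\emph{Upper bound.} Apply the upper bound of Appendix~\ref{app:het} to $F_i=\frac12\|\w-X_i\|^2$, with $L=1$, $\Delta=(\tau^2+s^2)/2$ and $G^2=\sigma^2(1-1/M)$. It gives safe protocols with $\E\|\hat\w-\bar X\|^2\le\epsilon^2+O(1/\sqrt T)$. Since $\E\|\bar X-\mu\|^2\le s^2$, Minkowski's inequality gives $\cR^*(\tau)\le(\epsilon+s)^2$.

\emph{Lower bound.} Fix $\cM$, let $\mu\sim\mathcal N(0,\tau^2\I/D)$, and let the population be $\mathcal N(\mu,\delta^2\I/D)$. The deviations of the samples from their local means are independent of $(\mu,X_1,\dots,X_M)$, so we may regard them as coins of the workers. Put $\xi=\bar X-\mu$, and disclose $W=\mu+q\xi$ for some $q>1$. Given $W$, the vector $\xi$ is Gaussian with covariance $v_q\I/D$, where
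\[
v_q=\frac{s^2\tau^2}{\tau^2+q^2s^2}.
\]
We have $\bar X=W-(q-1)\xi$. The function $(q-1)^2v_q$ increases continuously from $0$ to $\tau^2$ on $q\ge1$. For $\tau>\epsilon$, choose $q$ so that it equals $\epsilon^2$. This $q$ tends to $1+\epsilon/s$ as $\tau\to\infty$.

The differences $X_i-\bar X$ are independent of $(\mu,\xi)$. So, given $W$, the $X_i$ are Gaussian with covariance \eqref{eq:cov}, and $W$ is feasible by Lemma~\ref{lem:gauss}. Since $\mu=W-q\xi$, Corollary~\ref{cor:budget} gives
\[
\cR^*(\tau)\ge q^2v_q=\frac{q^2\epsilon^2}{(q-1)^2}\longrightarrow(\epsilon+s)^2 .
\]

\section{Proof of Theorem~\ref{thm:leak}}\label{app:leak}
We may assume that $p$ has full support. Fix $\beta'\in(\beta,\rho^2)$ and define the potential
\begin{equation}\label{eq:psi}
\Psi(\nu)=\beta'\KL(\nu\|p)-\KL(\nu\Q\|p\Q)\ \ge\ (\beta'-\beta)\KL(\nu\|p).
\end{equation}
The next lemma lets the attackers make a posterior cheap to erase without raising this potential.

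\begin{lemma}\label{lem:split}
Every law $\nu$ of $\Theta$ is a finite mixture $\sum_l\alpha_l\nu_l$, with all $\alpha_l>0$, such that $\sum_l\alpha_l\Psi(\nu_l)\le\Psi(\nu)$ and
\begin{equation}\label{eq:local}
\Var_{\nu_l}\E[\phi(X)|\Theta]\le\beta'\,\E_{\nu_l}\phi(X)^2\quad\text{for all $l$ and all bounded $\phi$}.
\end{equation}
\end{lemma}
\begin{proof}
The density of $\nu\Q$ with respect to $p\Q$ is linear in $\nu$ and at most $1/\min p$, so $\Psi$ is continuous. By Carath\'eodory's theorem and compactness, some finite mixture equal to $\nu$ minimizes $\sum_l\alpha_l\Psi(\nu_l)$. Let $f$ have mean zero under a component $\nu_l$, and put $g=\E_{\nu_l}[f(\Theta)|X]$. Multiplying $\nu_l$ by $1\pm tf$ multiplies $\nu_l\Q$ by $1\pm tg$. By minimality, for small $t$,
\[
0\le\Psi\big((1+tf)\nu_l\big)+\Psi\big((1-tf)\nu_l\big)-2\Psi(\nu_l)=t^2\big(\beta'\E f^2-\E g^2\big)+O(t^4).
\]
Here we used $(1+x)\log(1+x)+(1-x)\log(1-x)=x^2+O(x^4)$. Thus $\E g^2\le\beta'\E f^2$, and \eqref{eq:dual} gives \eqref{eq:local}.
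\end{proof}

The minimization is over a compact set of mixtures with boundedly many components. By the measurable selection theorem, the mixture can be chosen measurably in $\nu$.

\emph{Step 1: An ideal process.} Rescale the signals so that $TP=1$. Let $\eta\le1/8$ be a small constant, chosen below. Call a round \emph{regular} if
\[
\frac1M\sum_{i\in\cM}|h_{i,t}|^2\le1+\eta,\qquad \max_{i\in\cM}|h_{i,t}|^2\le\eta M,\qquad \sum_{n\notin\cM}|h_{n,t}|^2\ge(1-\eta)\rho M .
\]
For suitable $c$ and $M_0$, unit gains are regular, and Chernoff bounds show that all Rayleigh rounds are regular with probability at least $1-\eta$. In the ideal process, the gains of an irregular round are replaced by ones, and the attackers ignore their battery.

We treat the $DT$ scalar symbols one at a time, with index $j$. The attackers generate fictitious \emph{announcements} from $\Theta$, the public history and fresh coins. The \emph{public history} consists of the announcements, gains and protocol coins so far, and the noise of completed rounds. At symbol $j$, the attackers will replace the normal superposition by a public number $M\hat s_j$. The public history is thus a function of $\Theta$ and of randomness independent of the data. It is independent of the data given $\Theta$, and it determines the view of the PS.

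At symbol $j$, worker $i$ sends $\phi_{i,j}(X_i)$ for a public function $\phi_{i,j}$. Write $h_i$ for its current gain magnitude, and define the public functions
\[
s_j(\theta)=\frac1M\sum_{i\in\cM}h_i\int\phi_{i,j}\,d\Q(\cdot|\theta),\qquad
e_j(\theta)=\frac{1+\eta}M\sum_{i\in\cM}\int\phi_{i,j}^2\,d\Q(\cdot|\theta).
\]
The Cauchy--Schwarz inequality and the batteries give
\begin{equation}\label{eq:se}
s_j(\theta)^2\le e_j(\theta),\qquad\sum_je_j(\theta)\le1+\eta .
\end{equation}
If $\nu$ satisfies \eqref{eq:local}, the triangle inequality for standard deviations and Cauchy--Schwarz give
\begin{equation}\label{eq:cheap}
\Var_\nu(s_j)\le\Big(\frac1M\sum_ih_i\sqrt{\beta'\,\E_\nu\phi_{i,j}^2}\Big)^2\le\beta'\,\E_\nu e_j .
\end{equation}

\emph{Step 2: The attack.} The attackers keep a private balance $S_j=\sum_{l\le j}c_l$ and a public counter $\hat S$. Both start at zero. At symbol $j$, they proceed as follows.
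\begin{enumerate}
\item They announce whether $e_j(\Theta)>\eta^2$. If so, the symbol is \emph{loud}. They then also announce $\hat s_j$, the nearest multiple of $\eta^2$ to $s_j(\Theta)$, and put $c_j=0$.
\item If the symbol is not loud, they split the current public posterior $\nu$ by Lemma~\ref{lem:split}. They announce the label $l$ with probability $\alpha_l\nu_l(\Theta)/\nu(\Theta)$, so that the posterior becomes $\nu_l$. They put $\hat s_j=\E_{\nu_l}s_j$ and $c_j=(\hat s_j-s_j(\Theta))^2-\beta'e_j(\Theta)$.
\item If $|S_j-\hat S|\ge\eta$, they move $\hat S$ by $\eta$ toward $S_j$. They announce the move, or its absence.
\end{enumerate}

Let $\cG_j$ be the public history just before item 3 at symbol $j$, and let $\cG_{DT+1}$ be the final history. In item 2, the posterior is supported on $\{e_j\le\eta^2\}$. Hence \eqref{eq:se} and \eqref{eq:cheap} give
\begin{equation}\label{eq:c}
|c_j|\le4\eta^2,\qquad\E[c_j|\cG_j]\le0,\qquad\sum_j\E|c_j|\le2\beta'(1+\eta)\le4 .
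\end{equation}
After item 3, we always have $|S_j-\hat S|<\eta$. Immediately after a move, we have $|S_j-\hat S|\le\eta/2$. The expected number of moves is therefore at most $8/\eta$. By \eqref{eq:se}, at most $2/\eta^2$ symbols are loud.

\emph{Step 3: Energy.} The variables $\xi_j=\E[S_j|\cG_{j+1}]-\E[S_j|\cG_j]$ are martingale differences. By \eqref{eq:c},
\[
\E[S_{DT}|\cG_{DT+1}]=\sum_j\xi_j+\sum_j\E[c_j|\cG_j]\le\sum_j\xi_j .
\]
We have $\E\xi_j^2=\E\Var(S_j|\cG_j)-\E\Var(S_j|\cG_{j+1})$. The counter ensures that $S_{j-1}$ is within $2\eta$ of $\E[S_{j-1}|\cG_j]$. Regrouping the sum gives
\[
\sum_j\E\xi_j^2\le\sum_j\E\big[\Var(S_{j-1}+c_j|\cG_j)-\Var(S_{j-1}|\cG_j)\big]\le(4\eta+4\eta^2)\sum_j\E|c_j|\le32\eta .
\]
By Chebyshev's inequality, $S_{DT}\le2\eta+\eta^{1/4}$ with probability at least $1-32\sqrt\eta$. On this event, adding the rounding errors of the loud symbols gives
\begin{equation}\label{eq:en}
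\sum_j(\hat s_j-s_j(\Theta))^2\le\beta'(1+\eta)+2\eta+\eta^{1/4}+2\eta^2 .
\end{equation}

The attackers must also cancel the fluctuation $f_j=\frac1M\sum_ih_i\phi_{i,j}(X_i)-s_j(\Theta)$. Given $\Theta$ and the final history, the data are independent with law $\Q(\cdot|\Theta)$. So $\E\sum_jf_j^2\le M^{-2}\cdot\eta M\cdot M=\eta$, and $\sum_jf_j^2\le\sqrt\eta$ with probability at least $1-\sqrt\eta$.

The attack signal is $a_j=M(\hat s_j-s_j(\Theta)-f_j)$. Since $\beta'<\rho^2$, the last bound and \eqref{eq:en} imply $\sum_ja_j^2\le(1-\eta)\rho^2M^2$ when $\eta$ is small. Attacker $n$ sends $h_na_j/\sum_{n'\notin\cM}h_{n'}^2$. By regularity, the total energy of the attackers is then at most $\rho M\le N$.

The real attackers follow the ideal process until a round is irregular or their battery would be exceeded, and then fall silent. The two processes agree with probability at least $1-\eta-33\sqrt\eta$. We choose $\eta$ so that this is at least $1-\varepsilon$.

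\emph{Step 4: Information.} We follow the expected potential of the public posterior, which starts at $\Psi(p)=0$. Gains, protocol coins and noise do not change the posterior. By Lemma~\ref{lem:split}, the labels do not increase the expected potential.

An announcement $A$ from item 1 or item 3 increases $\E\KL(\nu\|p)$ by its conditional mutual information with $\Theta$, which is at most $H(A)$. By convexity, it does not decrease $\E\KL(\nu\Q\|p\Q)$. Let $Y$ be the ideal view of the PS. From \eqref{eq:psi},
\[
I(\Theta;Y)\le I(\Theta;\cG_{DT+1})=\E\KL(\nu_{\rm final}\|p)\le\frac{\beta'}{\beta'-\beta}\sum_AH(A).
\]
There are $2DT$ such announcements, each with at most $a=O(\eta^{-2})$ values. Let $q_A$ be the probability that $A$ reports a loud symbol or a move. Then $H(A)\le q_A\log(ea/q_A)$, and $\sum_Aq_A\le2/\eta^2+8/\eta$. By concavity, $\sum_AH(A)\le C_\eta\log(2DT)$, which completes the proof.

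\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
Put $\sigma^2=\delta^2/K$, and let $X_i=\mu+Z_i$ be the local sample means.

\emph{Part (a).} The condition $r>r^*$ says that $\rho^2(\sigma^2+r^2)<r^2$. We can therefore fix $k>0$ and an integer $m$ with
\begin{equation}\label{eq:km}
k^2(\sigma^2+r^2)<P,\qquad \frac{\tau}{\sqrt m}+\frac{\rho\sqrt P}k<r .
\end{equation}
Use $m$ blocks of $b=\lfloor T/m\rfloor$ rounds, and start at $\w_1=0$. In each round $t$ of block $j$, worker $i$ sends $k|h_{i,t}|(X_i-\w_j)$. It falls silent permanently at the first transmission that its battery cannot cover. The PS sets $\w_{j+1}=\w_j+\bar\y_j/(kM)$, where the bar denotes the block average. It outputs the average of $\w_1,\dots,\w_m$.

With probability tending to one, the following statements hold. None of them involves $\mu$ or the attack.
\begin{enumerate}
\item Every block average of $|h_{i,t}|^2$ is $1+o(1)$, uniformly in $i$. This uses $b\gg\log M$.
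\item In every round, $\sum_{n\notin\cM}|h_{n,t}|^2\le(1+o(1))N$. This uses $\log T=o(M)$.
\item Every $\|\bar\z_j\|$ is $o(M)$. This uses $b\gg D/M^2$.
\item The quantities $\|\frac1M\sum_iZ_i\|$, $\frac1M\sum_i\big|\|Z_i\|^2-\sigma^2\big|$ and $\|\frac1M\sum_iZ_iZ_i^T\|_F$ are $o(1)$. Indeed, each has second moment $O(1/M+1/D)$.
\end{enumerate}

Work on this event and put $\mathbf d_l=\w_l-\mu$. We prove by induction on $j\le m$ that $\sum_{l\le j}\|\mathbf d_l\|^2\le mr^2$. The case $j=1$ follows from \eqref{eq:km}. Assume the bound for some $j<m$. The energy requested from worker $i$ in the first $j$ blocks is at most
\[
(1+o(1))\,bk^2\Big(m\|Z_i\|^2+mr^2+2\sum_{l\le j}|\langle Z_i,\mathbf d_l\rangle|\Big).
\]
By statement 4, the last sum has average $o(1)$ over $i$, however the $\mathbf d_l$ depend on the data. So \eqref{eq:km} shows that all but $o(M)$ workers are still active after block $j$.

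For $l\le j$, let $q_{i,l}$ be the average over block $l$ of $|h_{i,t}|^2$ times the indicator that worker $i$ is active. Then $\frac1M\sum_i(q_{i,l}-1)^2=o(1)$, and
\[
\mathbf d_{l+1}=\frac1M\sum_iZ_i+\frac1M\sum_i(q_{i,l}-1)(Z_i-\mathbf d_l)+\frac{\bar\ba_l+\bar\z_l}{kM}.
\]
Cauchy--Schwarz gives $\|\mathbf d_{l+1}\|\le\|\bar\ba_l\|/(kM)+o(1)$. By statement 2 and the battery of the attackers,
\[
\sum_l\|\bar\ba_l\|^2\le\frac1b\sum_t\|\ba_t\|^2\le(1+o(1))\,mN^2P .
\]
Therefore
\[
\Big(\sum_{l\le j+1}\|\mathbf d_l\|^2\Big)^{1/2}\le\tau+\sqrt m\,\frac{\rho\sqrt P}k+o(1)<r\sqrt m .
\]
This closes the induction. By convexity, $\|\hat\w-\mu\|\le r$.

\emph{Part (b).} As in Appendix~\ref{app:iid}, fix $\cM$ and regard the deviations from the local sample means as coins. Choose $r_1\in(r,r^*)$, and draw $\mu$ from $p_0=\mathcal N(0,r_1^2\I/D)$. Put $\beta=r_1^2/(r_1^2+\sigma^2)$, so that $\beta<\rho^2$. For $\Gamma=\mathcal N(0,\sigma^2\I/D)$ and every law $\nu$ on $\mathbb R^D$,
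\begin{equation}\label{eq:ou}
\KL(\nu*\Gamma\,\|\,p_0*\Gamma)\le\beta\,\KL(\nu\,\|\,p_0).
\end{equation}
After rescaling, this is the decay of relative entropy by the factor $e^{-2t}$ along the Ornstein--Uhlenbeck semigroup \cite[Ch.~5]{bgl}, with $e^{-2t}=\beta$.

Partition $\mathbb R^D$ into finitely many cells of diameter $o(1/\sqrt{MD})$ and one exceptional cell of probability $o(1)$. Let $\Theta$ be the cell that contains $\mu$, and let $\Q$ be the law of $X_1$ given $\Theta$. Applying \eqref{eq:ou} to laws whose density with respect to $p_0$ is constant on cells shows that $\Q$ satisfies \eqref{eq:sdpi}.

Consider the modified model in which the $X_i$ are i.i.d. from $\Q(\cdot|\Theta)$. In it, each worker has its own mean $\mu_i$ in the cell $\Theta$. Outside the exceptional cell, the relative entropy between the two data laws given the means is $\sum_iD\|\mu_i-\mu\|^2/(2\sigma^2)=o(1)$. By Pinsker's inequality, the two laws of $(\Theta,X_1,\dots,X_M)$ are within $o(1)$ in total variation.

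Fix $\varepsilon>0$, and apply Theorem~\ref{thm:leak} to the modified model with some $\rho'\in(\sqrt\beta,\rho)$ in place of $\rho$. That attack depends on $\mu$ only through $\Theta$, so it can also be run in the true model. Let $\mathcal E$ be the event that $\Theta$ is not exceptional and meets the ball of radius $r$ about $\hat\w$. For a fixed $\hat\w$, Anderson's inequality and the chi-squared lower tail bound its prior probability by
\[
\Pr\big(\|\mu\|\le r+o(1)\big)\le e^{-c'D}
\]
for some $c'>0$. If $\hat\w$ is computed from $Y$, Fano's inequality gives
\[
\Pr(\mathcal E)\le\frac{I(\Theta;Y)+\log2}{c'D}\le\frac{C\log(2DT)+\log2}{c'D}=o(1).
\]
Hence $\Pr(\|\hat\w-\mu\|\le r)\le\varepsilon+o(1)$ in the true model. Since $\Pr(\|\mu\|\le\tau)\to1$, the same bound holds for some fixed $\mu$ with $\|\mu\|\le\tau$. Letting $\varepsilon$ tend to zero slowly completes the proof.

\end{document}
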